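\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\M}{\mathtt{M}}
\newcommand{\N}{\mathtt{N}}
\newcommand{\E}{\bm{E}}
\newcommand{\Prob}{\bm{Pr}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{Attack Allocation on Remote State Estimation beyond Two Systems:\\ Counterexamples to the Threshold Structure and PSPACE-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker can jam $\N$ of the $\M$ lossy channels that carry state estimates of independent linear plants, and wants to maximize the long-run average estimation error. For two plants an optimal policy is known to have a threshold structure. This structure has been asserted for all $\M$ and $\N$, and proposed as a way to reduce computation. We show that it fails on some instance for every $\M\ge3$ and $1\le\N<\M$, with scalar plants when $\N\le\M-2$. It does hold if $\N\in\{1,\M-1\}$ and jamming multiplies all loss probabilities by a common factor. Our main result is that the problem is intractable even then. Fix any two distinct rational loss probabilities in $(0,1)$, shared by all channels, and any $\N\ge1$. When the number and the dimensions of the plants are allowed to grow, evaluating an exactly optimal stationary policy is PSPACE-hard. Such policies have no polynomial-size circuits unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. Finally, when $\N$ is part of the input, approximating the optimal average error within relative error $\M^{-\sigma}$ is NP-hard for every fixed $\sigma>0$.
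\end{abstract}

\section{Introduction}

\emph{Motivations and backgrounds.} A jammer with limited hardware can disturb only a few links of a cyber-physical system at a time. To assess such a system, one needs to know how much damage the jammer can do and which links it would choose. Early studies of denial-of-service attacks concentrated on a single plant \cite{amin,zhang}.

Ren, Wu, Dey and Shi \cite{ren} formulated the question for $\M$ plants and an attacker who jams $\N$ channels per step. For two plants they proved that the optimal choice is governed by a monotone switching curve. They then stated, without proof, a threshold structure for all $\M$ and $\N$ \cite[Remark~1]{ren}: a channel is jammed exactly when its last delivery is older than a threshold that depends on the other channels. The appeal of such a structure is that it should make the optimal attack cheap to compute and to store. This leaves two questions. Does the structure survive beyond two plants? Where it does, does it make the optimal attack tractable? We answer both in the negative.

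\emph{Related works and contributions.} Monotone policies for the opposite problem, sensor scheduling, are studied in \cite{wu}. Counterexamples to threshold scheduling appear in \cite{leong}, for sensors that transmit raw measurements. In our model sensors transmit local estimates, and each system on its own does have an optimal threshold policy. The failure comes from competition between systems.

Attack allocation is an indexable restless bandit \cite{whittle,ren}. General restless bandits are PSPACE-hard \cite{pt}, and this fact is quoted to motivate index heuristics for jamming, for instance in \cite{kriouile}. It does not imply that a particular subclass is hard. The reduction in \cite{pt} designs the transitions of the arms so that they simulate a Turing machine. Here the transitions are prescribed: each arm is a counter that either advances or resets. Guha, Munagala and Shi \cite{gms} proved NP-hardness for their monotone bandits, a different class, through periodic scheduling. On the positive side, policies with vanishing loss per arm are known for large finite-state systems with proportional budgets, under attractor or mixing conditions \cite{ww,zhw}. We know of no earlier hardness result for the model of \cite{ren}, and of no proof or disproof of its general threshold claim.

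The contributions are the following.
\begin{enumerate}
\item Among all sizes $1\le\N<\M$, an optimal threshold policy is guaranteed only for $\M=2$ (Theorem~\ref{thm:fail}). A condition on the channels alone restores the guarantee when $\N\in\{1,\M-1\}$ (Theorem~\ref{thm:ratio}).
\item For vector plants of unrestricted dimension, evaluating an optimal stationary policy is PSPACE-hard, already for one jammer and identical channels with any fixed rational loss probabilities $0<p<q<1$ (Theorem~\ref{thm:pspace}). The threshold structure holds in that case, so it is the thresholds themselves that are hard to evaluate.
\item When $\N$ is part of the input, it is NP-hard to approximate the optimal damage with a relative error that decays as a power of $\M$ (Theorem~\ref{thm:approx}).
\end{enumerate}

Section~\ref{sec:problem} recalls the model and Section~\ref{sec:main} states the results. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendices.

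\emph{Notation:} $\mathbb N=\{0,1,\dots\}$ and $x^+=\max(x,0)$. For a matrix, $|\cdot|$ is the spectral radius, and for a set it is the cardinality. $\mathbf 1\{\cdot\}$ is an indicator. In complexity statements all data are rational and written in binary. Results of \cite{ren} are numbered as in its arXiv version.

\section{Problem Formulation}\label{sec:problem}

\subsection{Remote Estimation over Lossy Channels}

We use the model of \cite{ren}. The independent plants $i=1,\dots,\M$ obey
\[
x^{(i)}_{t+1}=A_ix^{(i)}_t+w^{(i)}_t,\qquad y^{(i)}_t=C_ix^{(i)}_t+v^{(i)}_t,
\]
with white Gaussian noises of covariances $Q_i\succeq0$ and $R_i\succ0$. We assume that $|A_i|>1$, that $(C_i,A_i)$ is detectable, and that $(A_i,Q_i^{1/2})$ is stabilizable. Sensor $i$ runs a steady-state Kalman filter with error covariance $\hat P_i$ and transmits its estimate at every step.

The \emph{age} of system $i$ is the number of packets lost since its last delivery. At age $j$ the remote mean-square error is
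\[
c_i(j)=\Tr\,h_i^j(\hat P_i),\qquad h_i(X)=A_iXA_i^\top+Q_i .
\]
This sequence is strictly increasing. Indeed, its increments are $\Tr(A_i^j\Sigma_i(A_i^\top)^j)$ with $\Sigma_i=h_i(\hat P_i)-\hat P_i\succeq0$. If one increment vanished, all later ones would too, whereas $c_i$ is unbounded.

\subsection{Attack Model}

At time $t$ the attacker knows the past and the current ages $s_t=(j_{1,t},\dots,j_{\M,t})$, where $s_0=0$. It selects a set $S_t$ of at most $\N$ channels. Channel $i$ then loses its packet with probability $q_i$ if $i\in S_t$ and with probability $p_i$ otherwise, independently of the other channels and of the past. As in \cite{ren}, where $\epsilon_i=1-p_i$ and $\underline{\epsilon_i}=1-q_i$, we assume
\[
0\le p_i<q_i<|A_i|^{-2},
\]
and we put $\delta_i=q_i-p_i$.

\begin{problem}\label{prob}
Maximize over attack policies $\pi$ the average error
\[
\bm R(\pi)=\liminf_{T\to\infty}\frac1T\,\E\sum_{t<T}\sum_{i=1}^{\M}c_i(j_{i,t}).
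\]
The optimal value is denoted by $\bm R^*$.
\end{problem}

A \emph{stationary policy} is a map $f$ from states $s\in\mathbb N^{\M}$ to feasible sets. It is a \emph{threshold policy} if, for every $i$, the relation $i\in f(s)$ is preserved when $j_i$ increases and the other ages stay fixed. The structure asserted in \cite[Remark~1]{ren} implies this property.

\section{Main Results}\label{sec:main}

We first rewrite the problem in a form that makes instances easy to design. We then turn to structure and to complexity.

\subsection{MDP Formulation}

Let $\xi_{i,t}$ be independent and uniform on $[0,1]$. Channel $i$ loses its packet at step $t$ when $\xi_{i,t}<p_i+\delta_i\mathbf 1\{i\in S_t\}$. Let $\tau$ be the first $t\ge0$ at which $\xi_{i,t}\ge q_i$ for all $i$. Under every policy, $s_{\tau+1}=0$ and $\E[\tau+1]=1/\gamma$, where $\gamma=\prod_i(1-q_i)$.

For a one-stage reward $r$ and a fixed family of feasible sets, define
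\[
V(s,S)=\sup\E\sum_{t=0}^{\tau}r(s_t,S_t),\qquad V(s)=\max_SV(s,S),\qquad \Delta(s,S)=V(s)-V(s,S).
\]
The supremum is over policies that start in $s$ with action $S$. They may use the past values of $\xi$.

\begin{lemma}\label{lem:regen}
Let $0\le p_i\le q_i<1$, and let $|r(s,S)|=O(\sum_i\rho_i^{j_i})$ with $1\le\rho_i<1/q_i$. Then
\begin{equation}\label{eq:bellman}
V(s,S)=r(s,S)+\E[V(s_1)\mid s,S]-\gamma V(0).
\end{equation}
A stationary policy with $\Delta(s,f(s))=0$ for all $s$ maximizes the average reward, even among policies that use past values of $\xi$. For every state $s$, any stationary policy $f$ falls short of the optimum by at least $\mu(s)\Delta(s,f(s))$, where $\mu(s)=\prod_i(1-q_i)p_i^{j_i}$.
\end{lemma}

For Problem~\ref{prob}, $V(s)$ is strictly increasing in each age, as one sees by using the same actions from two ordered states. Hence $\Delta(s,S)>0$ when $|S|<\N$. From now on we only consider sets with $|S|=\N$. If all $p_i>0$, this excludes no optimal stationary policy.

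\begin{definition}
A \emph{yield model} has the same dynamics, with $0\le p_i\le q_i<1$, and the reward $r(s,S)=\sum_{i\in S}a_i(j_i)$. We call its systems \emph{arms}, the sequences $a_i$ \emph{yields}, and its average reward $\bm G(\pi)$. Put $a_i(-1)=0$. The model is \emph{realizable} if $0<p_i<q_i$ for all $i$, the yields are constant from some age $H$ on, and each sequence
\begin{equation}\label{eq:cbar}
\bar c_i(j)=\big(a_i(j-1)-p_ia_i(j)\big)/\delta_i,\qquad j\ge0,
\end{equation}
is non-decreasing.
\end{definition}

In terms of the increments $b_i(j)=a_i(j)-a_i(j-1)$, the last condition reads $b_i(j)\ge p_ib_i(j+1)$ for all $j\ge0$.

\begin{lemma}\label{lem:real}
(a) For a realizable model and $\zeta>0$ there are plants of dimension $H+2$, satisfying the assumptions of Section~\ref{sec:problem} with the same channels, and a constant $\bm R_0$, such that
\[
|\bm R(\pi)-\bm R_0-\bm G(\pi)|\le\zeta\quad\text{for all }\pi.
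\]
Moreover $|\bm R_0|\le3\sum_i\max_j|a_i(j)|/\delta_i$. For rational data, with the yields given as tables, the plants and $\bm R_0$ are computable in polynomial time.

(b) If $p_i<q_i$ and $a_i(j)=\alpha_i(\rho_i^{j+1}-1)$ with $\alpha_i>0$ and $1<\rho_i<1/q_i$, there are scalar plants for which $\bm R(\pi)-\bm G(\pi)$ does not depend on $\pi$.
\end{lemma}

Together the two lemmas give a \emph{transfer principle}. If $2\zeta<\mu(s)\Delta(s,S)$ in the yield model, then no optimal stationary policy for the plants uses $S$ in state $s$. In case (b) we may take $\zeta=0$.

A \emph{run} of an arm lasts until its next delivery. Fix a state $s$ and a set $X$ of arms such that all arms outside $X$ have age zero. Call an arm \emph{alive} if it belongs to $X$ and its initial run has not ended, and \emph{dead} otherwise. Let $V^1(s,S)$ be the optimal expected total yield, with first action $S$, when dead arms pay nothing.

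\begin{lemma}\label{lem:first}
For nonnegative yields satisfying the growth condition of Lemma~\ref{lem:regen},
\[
0\le V(s,S)-V^1(s,S)\le\gamma^{-1}\sum_i\sum_{j\ge0}q_i^ja_i(j).
\]
\end{lemma}

\subsection{Structural Results}

For $\M=2$ and $\N=1$, every instance has an optimal threshold policy \cite[Theorem~2]{ren}. No other nontrivial size has this property.

\begin{theorem}\label{thm:fail}
For every $\M\ge3$ and $1\le\N<\M$ there is an instance of Problem~\ref{prob}, with all $p_i>0$, in which no threshold policy is optimal. More precisely, there are states $s$ and $s'$, differing only in that system 1 is older in $s'$, such that every optimal stationary policy attacks system 1 in $s$ and does not attack it in $s'$. If $\N\le\M-2$, all plants can be chosen scalar.
\end{theorem}

The counterexamples use channels that respond differently to jamming. For the two extreme budgets this is unavoidable.

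\begin{theorem}\label{thm:ratio}
Let $\N\in\{1,\M-1\}$, and suppose that $q_ip_k=q_kp_i$ for all $i,k$. Then, for arbitrary plants, an optimal threshold policy exists. If all $p_i>0$, every optimal stationary policy is a threshold policy.
\end{theorem}

\subsection{Computational Complexity}

With identical channels and identical plants it is optimal to attack the oldest systems \cite[Corollary~1]{ren}. With identical channels, different plants and one jammer, Theorem~\ref{thm:ratio} still provides thresholds. Our main result shows that this simplest heterogeneous case is already intractable.

\begin{theorem}\label{thm:pspace}
Fix rationals $0<p<q<1$ and an integer $\N\ge1$. For each $n\ge2$ one can construct, in time polynomial in $n$, an instance $\mathcal I_n$ of Problem~\ref{prob} with budget $\N$ and $(p_i,q_i)=(p,q)$ for all $i$, together with an integer $L$. The number of plants, their dimensions and $L$ are polynomial in $n$.

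The following problem is PSPACE-hard, whichever optimal stationary policy $f_n$ of $\mathcal I_n$ is chosen: given $n$ and a state $s\in\{0,L\}^{\M}$, decide whether $1\in f_n(s)$.
\end{theorem}

The instance depends only on $n$, and the hard input is carried by the state. Offline computation therefore does not remove the difficulty.

\begin{corollary}
Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, no choice of optimal stationary policies for the instances $\mathcal I_n$ can be computed on $\{0,L\}^{\M}$ by Boolean circuits of size polynomial in $n$.
\end{corollary}

The proof encodes a two-player game, although the attacker has no opponent. Positions are sets of live arms, and moves are random deaths. A special arm at each depth is worth attacking exactly when some move would make the special arm at the next depth not worth attacking, since the jammer would then be free to return to the first one. This negation supplies the alternation between the players.

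Theorem~\ref{thm:pspace} concerns exact optimality in states that are rarely visited. The next result concerns the average damage itself, at polynomial accuracy.

\begin{theorem}\label{thm:approx}
For every fixed $\sigma>0$ it is NP-hard to approximate $\bm R^*$ within relative error $\M^{-\sigma}$, when $\N$ and the vector plants are part of the input. This holds with only two types of channel and with all arrival rates at least $1/\M$. In particular, there is no fully polynomial-time approximation scheme for $\bm R^*$ unless $\mathrm P=\mathrm{NP}$.
\end{theorem}

\begin{remark}
These results do not exclude approximation within a fixed relative error. The instances of Theorem~\ref{thm:approx} have $\N/\M\to0$, so they also do not conflict with asymptotic optimality results for proportional budgets.
\end{remark}

\section{Numerical Example}\label{sec:example}

The following example can be computed by hand and shows why thresholds fail. Appendix~B turns it into an instance with scalar plants.

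\begin{example}\label{ex}
Let $\N\le\M-2$ and let $\nu>0$ be small. Arms pay only when they are attacked while alive.
\begin{itemize}
\item Arm 1 pays $\lambda=1+K\nu$, where $K\in\{0,6\}$. There are $\N-1$ \emph{guards}, which pay 2 each. These $\N$ arms never die.
\item Arm 2 has $p_2=0$ and $q_2=\frac12$. At time $t$ it pays $\frac{65}{128}(\frac32)^t$.
\item Arm 3 has $p_3=\frac12$ and $q_3=1-\nu$. At time $t$ it pays $(\nu+\frac{\nu^2}2)(1+\nu)^t$.
\item The remaining $\M-\N-2$ arms are dead.
\end{itemize}
We measure the total yield relative to always attacking arm 1 and the guards. Equivalently, each attack on another arm is charged $\lambda$, and each omission of a guard is charged $2-\lambda$. All numerical values below are limits as $\nu\to0$.

Consider first arms 2 and 3 separately, each with the charge $\lambda$. Arm 2 should be attacked until it dies. This is worth $4\cdot\frac{65}{128}-2=\frac1{32}$ at time 0, and more than 1 at time 1.

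For arm 3, attacking from time $t$ until it dies is worth
\[
W_t=\Big(\frac1\nu+\frac12\Big)(1+\nu)^t-\frac\lambda\nu\ \longrightarrow\ t+\frac12-K .
\]
Its optimal value $F_t$ is non-decreasing in $t$. The advantage of attacking is the current yield plus $(\frac12-\nu)F_{t+1}-\lambda$, which increases with $t$. So it is optimal to wait and then attack until death, and $F_t=\max_{u\ge t}2^{t-u}W_u$. For $K=6$ this gives $F_0=\frac3{256}$. For $K=0$ it gives $(F_0,F_1,F_2)=(\frac34,\frac32,\frac52)$. In the latter case, attacking at time 0 is worth $\frac12$, and not attacking at time 1 loses $\frac14$.

The joint value is at most $\frac1{32}+F_0$, less the expected losses from single-arm decisions that are not optimal, less the charges for guards and dead arms. A first action that omits a guard or attacks a dead arm therefore has negative value. The other first actions consist of the guards and one more arm.

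Suppose that $K=0$ and this arm is arm 2. With probability $\frac14$, arms 2 and 3 are both alive at time 1. One of them or a guard must then be omitted, at a loss of at least $\frac14$. The value is thus at most $\frac1{32}+\frac34-\frac1{16}=\frac{23}{32}$. Altogether:
\begin{center}
\begin{tabular}{c||c|c|c}
\hline
First attack & arm 1 & arm 2 & arm 3\\ \hline
$\lambda=1$ & $3/4$ & $\le23/32$ & $1/2$\\ \hline
$\lambda=1+6\nu$ & $3/256$ & $\ge8/256$ & $<0$\\ \hline
\end{tabular}
\end{center}
For small $\nu$, raising the yield of arm 1 moves the attack \emph{away} from arm 1. The higher yield makes the long attack on arm 3 less attractive, and this clears the way for arm 2.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Optimal attack allocation is guaranteed to have a threshold structure only for two systems. With one jammer and identical channels the structure is present, yet evaluating the optimal policy is PSPACE-hard. With a general budget, the optimal damage is NP-hard to approximate to polynomial accuracy. Our reductions use plants of growing dimension, so the complexity for scalar plants remains open. We also do not know whether scalar counterexamples exist for $\N=\M-1$, or whether Theorem~\ref{thm:ratio} extends to all $\N$.

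\section*{Appendix A\\ Proofs of Lemmas~\ref{lem:regen}--\ref{lem:first}}

\begin{proof}[Proof of Lemma~\ref{lem:regen}]
This is the classical reduction of an average-reward problem with a reset state to a discounted one \cite{ross}. Under any policy, a run of arm $i$ lasts $u$ more steps with probability at most $q_i^u$. The expected number of new runs of that arm up to time $\tau$ is at most $1/\gamma$. Hence
\[
\E\sum_{t\le\tau}\rho_i^{j_{i,t}}\le\frac{\rho_i^{j_i}+1/\gamma}{1-q_i\rho_i},
\]
and $|V(s)|=O(\sum_i\rho_i^{j_i})$. Conditioning on the first step gives $V(s,S)=r(s,S)+\E[V(s_1)\mathbf 1\{\tau>0\}]$, which is \eqref{eq:bellman}.

From $s_0=0$ we have $\Prob(j_{i,t}\ge j)\le q_i^j$, so $\E|V(s_t)|$ is bounded. Summing \eqref{eq:bellman} along a trajectory shows that every policy has average reward
\[
\gamma V(0)-\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\,\Delta(s_t,S_t).
\]
Finally, let $t>\max_ij_i$. Suppose that for each $i$ we have $\xi_{i,t-j_i-1}\ge q_i$, and that the next $j_i$ variables of channel $i$ are below $p_i$. Then $s_t=s$ under every policy. This event has probability $\mu(s)$.
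\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
Drop the index $i$ and put $\psi(j)=a(j-1)/\delta$, so that $\psi(0)=0$. If $j'$ is the next age, then
\[
\bar c(j)+\E\psi(j')-\psi(j)=a(j)\,\mathbf 1\{\text{the arm is attacked}\}.
\]
The $\psi$ terms telescope, as in potential-based reward shaping \cite{ng}. Thus $\bm G(\pi)$ is the average of $\sum_i\bar c_i(j_{i,t})$. It remains to match $\bar c$, up to a constant, with the error sequence of a plant.

(a) For $0\le l\le H$ choose a rational $u_l>0$ with $u_l^2$ within $\zeta/(4\M(H+1))$ of $\bar c(l+1)-\bar c(l)$. Take the shift register with coordinates $u_lw_{t-l}$, $0\le l\le H$, and measurement $w_t+v_t$, where both noises have variance 2. At age $j$, coordinate $l$ has error variance $2u_l^2$ if $l<j$, and $u_l^2$ otherwise. The total is within $\zeta/(2\M)$ of $\bar c(j)+\bar c(H+1)-2\bar c(0)$. This defines $\bm R_0$ and gives its bound.

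To make the plant unstable, append an independent, directly measured scalar mode with eigenvalue $\lambda=1+(1-q)/4$ and both noise variances equal to $\kappa$. We have $q\lambda^2\le1-\frac7{16}(1-q)$. The error of this mode at age $j$ is at most $\kappa(j+1)\lambda^{2j}$, so its expected error is at most $6\kappa/(1-q)^2$ under every policy. Take $\kappa=\zeta(1-q)^2/(12\M)$. The register is nilpotent, so detectability and stabilizability hold.

(b) Here $\bar c(j)$ is a constant plus a positive multiple of $\rho^j$. So is the error of the scalar plant with $A=\sqrt\rho$, $C=1$ and $Q=R=\kappa$. The multiple is proportional to $\kappa$, so a suitable $\kappa$ matches it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
All initial runs end by step $\tau$, which gives the lower bound. Every run not counted in $V^1$ starts at age zero at some time $t\le\tau$. Its expected yield is at most $\sum_jq_i^ja_i(j)$, and $\E[\tau+1]=1/\gamma$.
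\end{proof}

\section*{Appendix B\\ Proofs of Theorems~\ref{thm:fail} and~\ref{thm:ratio}}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
\emph{Case $\N\le\M-2$.} Fix $\nu$ so small that the preferences in Example~\ref{ex} are strict. We modify the example in three steps, each of which preserves them.

First, give arm 1 and the guards the growth factor $\rho_1=(1+6\nu)^{1/k}$ and loss probabilities $p=q=\rho_1^{-2}$. While alive they now pay $\lambda\rho_1^t$ and $2\rho_1^t$. Their lifetimes do not depend on the policy, so we may still subtract their total yield. We may assume that they are all attacked once arms 2 and 3 are dead. At time $t$, the remaining reward is then bounded in absolute value by the yields of arms 2 and 3, plus $2\N\rho_1^t$ on the event that one of these two is alive. The expectations of these bounds decay geometrically, uniformly over policies and large $k$. Hence the differences between first actions converge to those of the example as $k\to\infty$. Fix a large $k$.

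Second, raise $p_2$ slightly, and lower $p$ slightly for arm 1 and the guards. With the $q_i$ fixed, $V^1$ is continuous in the $p_i$ by dominated convergence. Now $0<p_i<q_i$, and each live arm pays $\alpha_i\rho_i^t$ with $1<\rho_i<1/q_i$. We take $\alpha_1=1$, which corresponds to $K=0$.

Third, define the yields
\[
a_i(j)=\alpha_i\rho_i^{-L-1}(\rho_i^{j+1}-1),
\]
and let the dead arms be copies of arm 2. In the state $s$, live arms have age $L$ and dead arms have age zero. In $s'$, arm 1 has age $L+k$ instead, which corresponds to $K=6$. As $L\to\infty$, the difference $a_i(L+t)-\alpha_i\rho_i^t$ tends to zero uniformly in $t$, and so does the error in Lemma~\ref{lem:first}. For large $L$, Lemma~\ref{lem:real}(b) and the transfer principle give the claim.

\medskip
\emph{Case $\N=\M-1$.} Exactly one arm is \emph{released}, that is, not attacked, at each step. Let $J=10^4$ and $\beta=1-10^{-4}$, so that $\sum_{t<J}\beta^t>6000$. Define $z$ by
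\[
\sum_{t<J}\beta^t(2-t)+\sum_{t\ge J}\beta^t(z-J)=1000 .
\]
Then $z>J$. Put $D=z/(1-\beta)$ and consider the following arms.
\begin{itemize}
\item Arm 1 has $p_1=q_1=1-\nu$ and $a_1(j)=\min(j,J)$.
\item Arm 2 has $p_2=\frac14$, $q_2=1-\nu$ and $a_2(j)=2-\delta_2D+\psi(j)$, where $\psi(j)=D\,\mathbf 1\{j\ge1\}$.
\item Arm 3 has $p_3=0$ and $q_3=\beta$. Its yield is $-D$ at age 0, 2 at ages $1,\dots,J$, and $z$ afterwards.
\item Any further arm has $p=\frac14$, $q=\frac12$ and constant yield $D$.
\end{itemize}
Add the telescoping term $\E\psi(j_2')-\psi(j_2)$ to the reward. Arm 2 then contributes $2+p_2D$ when attacked and $p_2D-\psi(j_2)$ when released. Up to terms that do not depend on the policy, a step is therefore worth 0 if arm 3 is released. Otherwise it is worth $a_3(j_3)$ minus the \emph{price} of the released arm. This price is $a_1(j_1)$ for arm 1, $2+\psi(j_2)$ for arm 2, and $D$ for a further arm.

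The expected positive yield left in any run of arm 3 is at most $D$. So neither attacking arm 3 at age zero nor paying a price of $D$ or more can beat releasing arm 3 forever. Only the initial run of arm 3 matters, and its length has a geometric tail. We may thus compare first actions in the limit $\nu\to0$. The limit is a stopping problem with discount factor $\beta$. Arm 2 is available at price 2 only while it has age zero. It stays there with probability $\frac34$ when released, and leaves for good when attacked.

Let the first three ages be $(0,0,1)$ in $s$ and $(1,0,1)$ in $s'$, and let all other ages be zero. In both states, first releasing an arm other than 1 or 2 is worth at most 0.

In $s$, arm 1 has price $\min(t,J)$ at time $t$. Releasing it first makes arm 2 unavailable. The result is at most the supremum of the partial sums of the series defining $z$, which is 1000. Releasing arm 2 while it is available, and arm 1 afterwards, gives
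\[
1000+\sum_{t\ge0}(3\beta/4)^t\big(\min(t,J)-2\big)>1003 .
\]
So arm 1 is attacked in $s$.

In $s'$, arm 1 has price $\min(t+1,J)$. Releasing it once and then stopping gives 1. Suppose instead that arm 2 is released for the first $k\ge1$ steps. Here $k$ is random, with $\Prob(k\ge l)\le(3/4)^{l-1}$. No step before time $J$ has positive reward. If the policy continues beyond time $J$, its discounted total is at most
\[
1000-\sum_{t<J}\beta^t+\sum_{t<k}(t+1)\le k^2-5000 .
\]
The value is therefore at most $\sum_{l>70}l^2(3/4)^{l-1}<1$. So arm 1 is released in $s'$.

Fix a small $\nu>0$ for which these strict preferences hold. With the $q_i$ fixed, $V$ is continuous in the $p_i$ and in the bounded yields. Add a small positive multiple of $\min(j,J+1)$ to $a_3$. Then raise $p_3$ and lower $p_1$ by sufficiently small amounts. Finally, add a large common constant to all yields, which does not change $\Delta$. Now $b_i(j)\ge p_ib_i(j+1)$ for all $i$ and $j$. Lemma~\ref{lem:real}(a) and the transfer principle finish the proof.
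\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Use the reward of Problem~\ref{prob}. Let $S\ni i$ and $S'\not\ni i$ be actions. Since $\N\in\{1,\M-1\}$, the set $S'$ is obtained from $S$ by replacing $i$ with some $k$. Let $W_{11}$ be the expectation of $V(s_1)$ given that both $i$ and $k$ lose their packets. Let $W_{10}$ be the expectation given that $i$ loses its packet and $k$ does not. By \eqref{eq:bellman},
\[
V(s,S)-V(s,S')=(q_ip_k-p_iq_k)(W_{11}-W_{10})+\delta_iW_{10}+\text{terms independent of }j_i .
\]
The first term vanishes, and $W_{10}$ is strictly increasing in $j_i$. So if $S$ is a maximizer at $s$, it is strictly better than every such $S'$ at all larger values of $j_i$. Every selection of maximizers is thus a threshold policy. Both assertions follow from Lemma~\ref{lem:regen}.
\end{proof}

\section*{Appendix C\\ Proof of Theorem~\ref{thm:pspace}}

We embed a finite-horizon problem into Problem~\ref{prob}, and then encode a game in that problem.

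\subsection*{C.1\quad A survival problem}

There are $\M$ arms and times $t=0,\dots,H$. As long as some arm is alive, one live arm must be attacked. It survives the step with probability $q$, and every other live arm survives independently with probability $p$. Put $\delta=q-p$.

A \emph{criterion} is a rational linear combination of the probabilities $\Prob(\text{arm }i\text{ is attacked at time }t)$. Given a list of criteria, we maximize them lexicographically. Let $d$ be a common denominator of $p$ and $q$, and put $\Omega=d^{\M H}$. Under a deterministic policy all probabilities are multiples of $1/\Omega$.

\begin{lemma}\label{lem:embed}
From a list of criteria, given as tables, one can construct in polynomial time $\M$ plants with channels $(p,q)$ and a polynomially bounded integer $L$ with the following property. Let $X$ be nonempty, and let the ages be $L$ on $X$ and zero elsewhere. In this state, every optimal stationary policy for $\N=1$ takes the first action of some lexicographically optimal policy started from the live set $X$. For any fixed $\N$ the same holds with $\N-1$ additional plants, which are attacked as well.
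\end{lemma}

\begin{proof}
Scale the criteria so that they take integer values, of absolute value at most some integer $B$, on deterministic policies. Combine them with decreasing powers of $2B+1$. This gives a single integer-valued criterion with the same deterministic maximizers. Its coefficients $\omega_i(t)$ have polynomial bit length. Put $\omega_i(t)=0$ for $t>H$, and $w=\max_{i,t}|\omega_i(t)|$. Define
\[
a_i(L+t)=\Phi(t)+\omega_i(t)\quad(t\ge0),\qquad a_i(j)=p^{L-j}a_i(L)\quad(0\le j<L).
\]
Here $\Phi(t+1)-\Phi(t)=4w(H+1-t)^+$, and $\Phi(0)$ is so large that $a_i(L)\ge\max\{1,p\,a_i(L+1)\}$ for all $i$.

From age $L$ on, $a_i$ is concave and eventually constant, hence non-decreasing. The sequence \eqref{eq:cbar} is negative at 0, zero on $1,\dots,L$, and nonnegative and non-decreasing afterwards. So the model is realizable.

In the problem defining $V^1$, the value is monotone in the live set. Attacking a dead arm while a live one exists therefore loses at least 1. Under all policies that avoid this, the number of live arms has the same law, because the channels are identical. So $\Phi$ contributes a constant, and every first action that is not lexicographically optimal loses at least 1 in $V^1$.

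Let $\bar a$ be the largest yield, which does not depend on $L$. The error in Lemma~\ref{lem:first} is at most
\[
(1-q)^{-\M}\,\M\,\bar a\,q^L\big(L+(1-q)^{-1}\big).
\]
A polynomially large $L$ makes this at most $\frac12$. Since $\mu(s)\ge((1-q)p^L)^{\M}$, the transfer principle applies with a $\zeta$ of polynomial bit length.

For $\N>1$, add $\N-1$ arms with constant yield $1+\N\bar a/\gamma$, where $\gamma$ refers to the enlarged model. The original arms earn at most $\N\bar a/\gamma$ in expectation up to time $\tau$. So omitting an added arm gives $\Delta\ge1$ in every state, and the choice of the remaining arm is the problem just analyzed. Choose $L$ and $\zeta$ with the enlarged number of arms.
\end{proof}

\subsection*{C.2\quad The game and the arms}

In \textsc{Generalized Geography}, a token starts at vertex 1 of a directed graph on $\{1,\dots,n\}$. Two players alternately move it along an arc to an unvisited vertex, and a player who cannot move loses. Deciding whether the first player wins is PSPACE-complete \cite{schaefer,ls}.

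Let $m=n-1$. We use three kinds of arms.
\begin{itemize}
\item For every ordered pair of distinct vertices there is an \emph{input group} of two arms, called ``present'' and ``absent''.
\item There are \emph{move groups} $B_1,\dots,B_m$. Each has one arm for every pair $(u,v)$ with $v\notin\{1,u\}$, except that $B_1$ only has the pairs with $u=1$.
\item There are \emph{gates} $g_{-1},g_0,\dots,g_m$.
\end{itemize}
The arm $(u,v)\in B_k$ \emph{conflicts} with the ``absent'' arm of $(u,v)$, with every arm of $B_{k-1}$ whose head is not $u$ (if $k\ge2$), and with every arm of $B_1,\dots,B_{k-1}$ whose head is $v$.

A \emph{position} $P$ of depth $k$ consists of one arm from each input group and one from each of $B_1,\dots,B_k$. It is \emph{legal} if it contains no conflict. A legal position describes a graph and $k$ valid moves in it. It is \emph{lost}, for the player to move, exactly when none of its legal extensions of depth $k+1$ is lost. Put
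\[
X(P)=P\cup B_{k+1}\cup\dots\cup B_m\cup\{g_{k+1},\dots,g_m\}.
\]

\subsection*{C.3\quad Fixing all decisions except those among gates}

We assign an ordered \emph{list} of arms to each time. There are special times $0=t_0<t_1<\dots<t_m$, with $t_1=1$, at which the list is empty. For $k\ge1$, the times following $t_k$ carry these lists, one per step:
\begin{enumerate}
\item all arms except those of $B_k$ and $g_{-1},\dots,g_k$, listed group by group and followed by the remaining gates;
\item the group $B_k$;
\item for each conflict between an arm $b\in B_k$ and an arm $b'$ of an input group or earlier move group $B'$, first the list
\begin{equation}\label{eq:list}
\big(B'\setminus\{b'\},\ b,\ b',\ B_k\setminus\{b\}\big),
\end{equation}
and then the list $B'$.
\end{enumerate}
For $k<m$, the next time is $t_{k+1}$. For $k=m$, the last list is at time $H$. The \emph{window} of $g_k$ is $(t_k,t_{k+1}]$ for $0\le k<m$, and $(t_m,H]$ for $k=m$.

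The gate $g_k$ is \emph{open} from time $t_k$ on, and $g_{-1}$ is always open. All other arms are \emph{closed}. At each time we rank the arms as follows. The arms of the current list come first, in list order. All open gates come next and share one rank. The remaining arms follow in a fixed order. A policy is \emph{obedient} if it almost surely attacks a live arm of the best rank available.

Represent better ranks by larger numbers, and let the criterion $I_t$ be the expected rank of the arm attacked at time $t$. The lexicographic maximizers of $(I_0,\dots,I_H)$ are exactly the obedient policies. To see this, consider the pair formed by the set of live closed arms and the \emph{number} of live open gates. Its law at time $t$ is the same under all policies that are obedient before $t$. This pair determines the best available rank, so among these policies $I_t$ is maximized exactly by obedience at time $t$.

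An obedient policy can only choose which open gate to attack.

\subsection*{C.4\quad The gate criteria}

For $k=m,\dots,0$ we define recursively when $g_k$ \emph{passes}. Let $X$ be the set of live closed arms at time $t_k$, and suppose that $g_k$ survives step $t_k$. A time in its window is an \emph{opportunity} if the current list has no live arm. At time $t_{k+1}$ we also require that $g_{k+1}$ is dead or passes.

Suppose that $g_k$ is attacked at every opportunity at which it is alive. Let $y_t(X)$ be the probability that it is attacked at time $t$, and let $y(X)$ be the vector of these probabilities over the window, in time order. This vector does not depend on the other open gates, because while $g_k$ lives the lists alone determine which closed arm is attacked. We say that $g_k$ \emph{passes at $X$} if $y(X)$ is lexicographically at most the following reference vector $y^{(k)}$.

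To define $y^{(k)}$, run the same experiment from $X(P)$, for any position $P$ of depth $k$, with two changes.
\begin{itemize}
\item In each list \eqref{eq:list}, the arm of $P$ in $B'$ precedes the arm of $P$ in $B_k$.
\item Time $t_{k+1}$ is an opportunity exactly on the event $\mathcal E_k$ that either $g_{k+1}$ is dead, or all of $X(P)\setminus B_{k+1}$ and at least two arms of $B_{k+1}$ are alive.
\end{itemize}
Identifying each arm of $P$ with its group shows that $y^{(k)}$ does not depend on $P$.

The vector $y^{(k)}$ is computable in polynomial time. Each entry is a sum, over the death times of the closed arms, of products of one-step probabilities. Split the sum according to the first live arm of list 1, if any, and the death time of the arm of $P$ in $B_k$. There are polynomially many cases. Every later list contains at most one other arm of $X(P)$. In each case, therefore, every factor depends on the death time of at most one remaining arm, and the sum factorizes. For $\mathcal E_k$, write ``at least two alive'' as one minus ``none alive'' minus ``exactly one alive''. This again gives polynomially many product terms. For $k=0$ only this last step is needed.

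Now put
\[
F_k(X)=\sum_t(2\Omega)^{H-t}y_t(X),\qquad \theta_k=\sum_t(2\Omega)^{H-t}y^{(k)}_t+\frac1{2\Omega},
\]
with sums over the window of $g_k$. All entries are multiples of $1/\Omega$ in $[0,1]$. Hence $F_k(X)<\theta_k$ if $g_k$ passes at $X$, and $F_k(X)>\theta_k$ otherwise. Define the criterion
\[
J_k=-\delta\theta_k\Prob(g_k\text{ is attacked at }t_k)+\sum_t(2\Omega)^{H-t}\Prob(g_k\text{ is attacked at }t),
\]
again with the sum over the window. The full list of criteria is $(I_0,\dots,I_H,J_m,\dots,J_0)$. It depends only on $n$, $p$ and $q$.

\begin{lemma}\label{lem:gate}
Consider obedient policies. Suppose that at time $t_k$ the gate $g_k$ and some gate of lower index are alive, and let $X$ be the set of live closed arms. For the criteria $(J_m,\dots,J_k)$, attacking $g_k$ is strictly worse than attacking a lower gate if $g_k$ passes at $X$, and strictly better otherwise.
\end{lemma}

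\begin{proof}
We use downward induction on $k$, and dynamic programming in the lexicographic order. From time $t_k$ on, the gates $g_{-1},\dots,g_k$ are interchangeable in the ranks and in $J_m,\dots,J_{k+1}$. The optimal continuation values of these criteria depend on those gates only through the number alive. Attacking one of them in place of another does not change the law of that number. So $J_k$ is the first criterion that can distinguish between them.

While $g_k$ lives, this choice does not affect the closed arms. By induction, at time $t_{k+1}$ the attack goes to one of $g_{-1},\dots,g_k$ exactly when $g_{k+1}$ is dead or passes. Thus $g_k$ can be attacked in its window precisely at the opportunities. Such an attack earns a positive reward and prolongs the life of $g_k$, so it is optimal to use every opportunity.

At time $t_k$, attacking $g_k$ therefore gives $J_k$ the value $qF_k(X)-\delta\theta_k$. Attacking a lower gate gives $pF_k(X)$. The difference is $\delta(F_k(X)-\theta_k)$.
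\end{proof}

\subsection*{C.5\quad The gates solve the game}

\begin{lemma}\label{lem:game}
(a) If $P$ is a legal position of depth $k\ge0$, then $g_k$ passes at $X(P)$ if and only if $P$ is lost.

(b) Let $k\ge1$, let $P^-$ be a legal position of depth $k-1$, and put $Y=X(P^-)\setminus(B_k\cup\{g_k\})$. For $X\subseteq Y\cup B_k$, the gate $g_k$ passes at $X$ if and only if $Y\subseteq X$ and one of the following holds: $|X\cap B_k|\ge2$, or $X=X(P)$ for a lost legal extension $P$ of $P^-$.
\end{lemma}

\begin{proof}
We prove both parts by downward induction on $k$.

(a) In the list \eqref{eq:list}, the arm of $P$ in $B'$ precedes the arm of $P$ in $B_k$ unless these arms are $b'$ and $b$. For a legal $P$ the experiment therefore agrees with the reference experiment, except possibly at time $t_{k+1}$. If $k=m$, the two vectors are equal, so $g_m$ passes, and $P$ is indeed lost.

If $k<m$, apply (b) at depth $k+1$. Time $t_{k+1}$ is an opportunity on $\mathcal E_k$, and on the disjoint event that the surviving members of $X(P)$ form $X(P^+)\cup\{g_{k+1}\}$ for a lost legal extension $P^+$. There are no other cases. Since $0<p<q<1$, the second event has positive probability, jointly with the survival of $g_k$, exactly when such an extension exists. So the last entry of $y(X(P))$ equals the reference if $P$ is lost, and exceeds it otherwise.

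(b) The first entry of $y(X)$ is $(1-p)^{|X\cap Y|}$, and the reference entry is $(1-p)^{|Y|}$. Hence $g_k$ does not pass unless $Y\subseteq X$.

Assume $Y\subseteq X$. The second entry is a positive constant times $(1-p^2)^{|X\cap B_k|}$. The reference has the same constant and exponent 1. So $g_k$ passes if $|X\cap B_k|\ge2$, and does not pass if $X\cap B_k$ is empty.

In the remaining case $X=X(P)$ for an extension $P$ of $P^-$. If $P$ is legal, (a) applies. Otherwise let $t$ be the first time at which the list \eqref{eq:list} belongs to a conflict $\{b',b\}\subseteq P$. The entries up to and including time $t$ agree with the reference. Step $t$ differs from the reference only when $b'$, $b$ and $g_k$ are all alive, which has positive probability. On that event $b$ is attacked in place of $b'$. So $b'$ dies with probability $1-p$ rather than $1-q$, while $g_k$ survives with probability $p$ in both experiments. The next list is $B'$, so $y_{t+1}(X)>y^{(k)}_{t+1}$, and $g_k$ does not pass.
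\end{proof}

We can now prove Theorem~\ref{thm:pspace}. Apply Lemma~\ref{lem:embed} to the criteria above to obtain $\mathcal I_n$, and number $g_0$ as system 1. A graph on $n$ vertices determines a legal position $P_0$ of depth zero. Let $s$ have age $L$ on $X(P_0)\cup\{g_{-1},g_0\}$ and age zero elsewhere. By Lemmas~\ref{lem:embed} and~\ref{lem:gate}, every optimal stationary policy attacks $g_0$ in $s$ if and only if $g_0$ does not pass at $X(P_0)$. By Lemma~\ref{lem:game}(a), this happens if and only if the first player wins. \hfill$\square$

\section*{Appendix D\\ Proof of Theorem~\ref{thm:approx}}

We reduce from computing the independence number $\alpha$ of a graph, which is NP-hard \cite{karp}. Let the graph have $n$ vertices, with $n$ large, and edges $e_1,\dots,e_H$, with $H\ge1$. The idea is that rare surges in demand force the attacker to release several arms at once, and that it pays to release an independent set. We first use idealized channels and then perturb them.

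\subsection*{D.1\quad The idealized model}

Let $m=n^4$ and $Y\sim\mathrm{Bin}(m,\frac12)$. Let $z$ be the least integer with $\Prob(Y>z)\le n^{-9}$. Put
\[
U=(Y-z)^+,\qquad\varphi_l=\Prob(U\ge l),\qquad\beta=\varphi_1-\varphi_2 .
\]
By Hoeffding's inequality, $0\le z-m/2=O(n^2\sqrt{\log n})$. On $[z,z+n^{3/2}]$, consecutive binomial probabilities therefore have ratio $1-O(n^{-2}\sqrt{\log n})$. They decrease from $z$ on, so each atom at or above $z$ is $O(n^{-3/2})\varphi_1$. For large $n$ this gives
\begin{equation}\label{eq:tails}
\tfrac12n^{-9}\le\varphi_1\le n^{-9},\qquad\varphi_n\ge\varphi_1/2,\qquad\beta\ge\varphi_1/m .
\end{equation}

Let $B=(H+1)^2$, $\eta=1/(H+2)$ and $\N=n+m+z$. There are two kinds of arms.
\begin{itemize}
\item There are $m$ \emph{coins}, with $p=q=\frac12$ and yield $B\,\mathbf 1\{j\ge1\}$.
\item There are $n+m$ \emph{counters}, with $p=0$ and $q=1$: one for each vertex, and $m$ \emph{blanks}. Their yields are
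\[
a_i(j)=1+\min(j,H)+\eta\big(w_i+v_i(j+1)-v_i(j)\big).
\]
\end{itemize}
For a vertex $i$ we take $v_i(j)=\mathbf 1\{1\le j\le H,\ i\in e_j\}$ and $w_i=\varphi_1\deg(i)-\beta/2$. For a blank, both are zero.

Let $Y_t$ be the number of coins with positive age, and $U_t=(Y_t-z)^+$. For $t\ge1$ these are independent copies of $Y$ and $U$, and they are independent of all earlier actions. Let $D_t$ be the set of counters released at time $t$, so that $z+|D_t|$ coins are attacked. The coins pay at most $BY_t-B(U_t-|D_t|)^+$, with equality if coins of positive age are preferred.

The terms $1+\min(j,H)$ of the attacked counters add up to
\[
(n+m)(H+1)-\sum_{h=0}^H|D_{t-h}\cup\dots\cup D_t| .
\]
By telescoping, the $\eta$ terms have the same time average as $\eta\sum_iw_i+\eta\Gamma_t$, where
\[
\Gamma_t=\sum_{i\in D_t}\big(v_i(j_{i,t})-w_i\big).
\]
We call $v_i(j_{i,t})$ a \emph{bonus} and $w_i$ a \emph{fee}. Define
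\[
G_0=\frac{Bm}2+(n+m)(H+1)+\eta\sum_iw_i-\sum_{h=0}^H\E\max(U_1,\dots,U_{h+1}),
\]
which is computable in polynomial time. We claim that the optimal average yield $\bm G^*$ satisfies
\begin{equation}\label{eq:value}
-\eta n^4\varphi_1^3\ \le\ \bm G^*-G_0-\frac{\eta\beta}2\sum_{l=1}^{\alpha}\varphi_l\ \le\ 0,
\end{equation}
even if policies may use past values of $\xi$.

\subsection*{D.2\quad Upper bound}

Put $Z_t=(|D_t|-U_t)^+$. For every $h$,
\[
|D_{t-h}\cup\dots\cup D_t|\ge\max_{t-h\le u\le t}U_u-\sum_{u=t-h}^t(U_u-|D_u|)^+,
\]
and for $h=0$ the term $Z_t$ can be added on the right. When we sum over $t$ and $h$, each shortfall $(U_u-|D_u|)^+$ occurs at most $B$ times. It is thus offset by the loss on the coins. Hence the average yield is at most $G_0$ plus the average of $\E[\eta\Gamma_t-Z_t]$.

A counter of age $j$ at time $t$ was released at time $t-j-1$. The bonuses at time $t$ are therefore at most
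\[
\sum_{j=1}^H|e_j\cap D_{t-j-1}\cap D_t|\le\sum_{j=1}^H\min\big(|e_j\cap D_{t-j-1}|,U_t\big)+HZ_t .
\]
For $k=0,1,2$, the expectation $\E\min(k,U)$ equals $0$, $\varphi_1$ and $2\varphi_1-\beta$. Attribute the $j$-th term on the right to the time $u=t-j-1$.

Let $C$ be the set of vertices in $D_u$, and let $e(C)$ be the number of edges inside $C$. The expected amount attributed to $u$, net of the fees at $u$, is
\[
\frac\beta2\,\E\big[|C|-2e(C)\big]\le\frac\beta2\,\E\min(|C|,\alpha)\le\frac\beta2\,\E\big[\min(U_u,\alpha)+Z_u\big].
\]
The first inequality holds because deleting one endpoint of each edge inside $C$ leaves an independent set. Since $\eta(H+1)\le1$ and $\E\min(U,\alpha)=\sum_{l\le\alpha}\varphi_l$, the upper bound in \eqref{eq:value} follows.

\subsection*{D.3\quad Lower bound}

Let $I$ be a maximum independent set. At time $t$, release exactly $U_t$ counters from $I$ and the blanks, choosing those with the smallest value of $\min(\text{age},H+1)$. Break ties first in favor of a bonus, and then in favor of $I$. Attack all coins of positive age.

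For $h\le H$, the counters released in $[t-h,t-1]$ form an initial segment of this order. By induction, $|D_{t-h}\cup\dots\cup D_t|=\max_{t-h\le u\le t}U_u$. The average yield is thus $G_0$ plus the average of $\eta\,\E\Gamma_t$.

Call $u$ a \emph{surge} if $U_u\ge1$, and an \emph{isolated} surge if none of the preceding $H+1$ times is a surge. At an isolated surge, $\min(U_u,\alpha)$ members of $I$ are released. Let $i$ be one of them, and let $i\in e_j$. If the next surge is at time $u+j+1$, then $i$ collects a bonus: it is among the youngest counters, and $e_j$ contains no other member of $I$. This event has probability at least $\varphi_1-H\varphi_1^2$. Since $\sum_{i\in I}\deg(i)\le H$, an isolated surge earns in expectation, net of its fees, at least
\[
\frac\beta2\min(U_u,\alpha)-H^2\varphi_1^2 .
\]
A non-isolated surge has probability at most $(H+1)\varphi_1^2$, and its fees are at most $H\varphi_1$. The total shortfall from $\frac\beta2\E\min(U,\alpha)$ is therefore at most
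\[
\varphi_1^3\big(H^2+(H+1)(H+n)\big)\le n^4\varphi_1^3 .
\]
This proves \eqref{eq:value}.

\subsection*{D.4\quad Passing to plants}

By \eqref{eq:tails}, increasing $\alpha$ by one increases $\frac{\eta\beta}2\sum_{l\le\alpha}\varphi_l$ by at least $\eta\varphi_1^2/(4n^4)\ge n^{-24}/16$. The uncertainty in \eqref{eq:value} is at most a fraction $4/n$ of this step. For large $n$, an estimate of $\bm G^*$ within $3n^{-25}$ thus determines $\alpha$.

Now give the coins $(p,q)=(\frac12,\frac12+\nu)$ and the counters $(p,q)=(\nu,1-\nu)$. Drive both models with the same $\xi$ and the same actions. The yields depend only on the last $H+1$ steps, so at any given time they differ with probability at most $2\nu(n+2m)(H+1)$. An inverse-polynomial $\nu$ therefore changes $\bm G^*$ by at most $n^{-25}$. By Lemma~\ref{lem:regen}, access to past values of $\xi$ does not change the optimum of the perturbed model.

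Add $B$ to every yield, which adds $\N B$ to $\bm G^*$. A coin now has increments $b(0)=b(1)=B$. A counter has $b(0)\ge B$, $b(j)\in[\frac13,\frac53]$ for $1\le j\le H$, and $b(H+1)\in[0,\frac13]$. All later increments vanish. So the model is realizable for $\nu\le\frac15$.

We may append any number of arms with the coin channel and zero yield. The other yields are positive and non-decreasing, so this changes neither $\bm G^*$ nor the constant $\bm R_0$. Apply Lemma~\ref{lem:real}(a) with $\zeta=n^{-25}$. Then $\bm R^*\le n^{K}$ for an absolute constant $K$, regardless of the number of appended arms. Append enough of them that $\M\ge\max\{n^{(K+25)/\sigma},1/\nu\}$. The instance still has polynomial size. An approximation of $\bm R^*$ within relative error $\M^{-\sigma}$ has absolute error at most $n^{-25}$, and so determines $\alpha$. \hfill$\square$

\end{document}
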